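# The Limits of Self-Targeting: Uniform Ergodicity and Optimal Burn-in for Normal and *t* Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Metropolis-Hastings algorithms for a positive density $\pi$ on $\mathbb R^d$ in which the candidate is normal or multivariate $t$, with location and scale matrix given by arbitrary measurable functions of the current state. For $t$ candidates with $\nu$ degrees of freedom, some choice of these functions gives a uniformly ergodic chain if and only if $\pi(x)(1+|x|)^{\nu+d}$ is bounded, that is, if and only if the independence sampler already does. For normal candidates no choice works if $-\log\pi(x)=o(|x|^2)$. When $-\log\pi$ is comparable to $|x|^\beta$ with $0<\beta<2$, the least burn-in that a normal candidate can achieve from $x$ is asymptotically $2\log\log|x|/\log(2/(2-\beta))$. One light-tailed coordinate can remove this obstruction. For $\pi\propto\exp(-\sum|x_i|^{\beta_i})$, some normal candidate gives uniform ergodicity if and only if $\max\beta_i\ge2$, and the least number of steps in Doeblin's condition is then $2\lceil2/\min\beta_i\rceil-1$. For every positive log-concave target, three steps suffice once an independent normal coordinate is appended.

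**Keywords:** Hastings algorithms, Markov chain Monte Carlo, uniform ergodicity, Doeblin's condition, burn-in, heavy tails, auxiliary variables

**AMS Subject Classification:** 60J05, 60J22, 65C05

## 1. Introduction

The candidate in a Metropolis-Hastings (M-H) algorithm can be shaped to suit the target $\pi$, and a good shape can bring the chain back from the tails very quickly. Stramer and Tweedie (1999) showed that on the line, "self-targeting" candidates built from diffusions can even give convergence that is uniform in the starting point. In this paper we determine how far such results can be improved by any other choice of the candidate's location and scale.

Let $\pi=e^{-U}$ be a positive, finite Borel probability density on $\mathbb R^d$. From the state $x$, the candidate is

$$Y=\mu(x)+A(x)Z, \tag{1}$$

where $\mu$ and $A$ are Borel functions and each matrix $A(x)$ is invertible. The noise $Z$ has density $g\propto e^{-\psi}$, where

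$$\psi(z)=\tfrac12|z|^2\qquad\text{or}\qquad\psi(z)=\tfrac{\nu+d}{2}\log(1+|z|^2/\nu),\quad\nu>0.$$

We call (1) a *normal candidate* or a *$t_\nu$ candidate* accordingly, and write $q(x,y)$ for its density. The move is accepted with probability

$$\alpha(x,y)=\min\Big\{1,\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}\Big\}. \tag{2}$$

We write $P$ for the resulting transition law and $p(x,y)=q(x,y)\alpha(x,y)$.

The chain satisfies *Doeblin's condition in $m$ steps* if, for some $\delta>0$ and some probability measure $\rho$,

$$P^m(x,\cdot)\ge\delta\rho(\cdot),\qquad x\in\mathbb R^d. \tag{3}$$

It is uniformly ergodic if and only if (3) holds for some $m$ (Meyn and Tweedie (1993), Theorem 16.0.2). For $0<\varepsilon<1$, the *burn-in* from $x$ is

$$\tau_\varepsilon(x)=\inf\{n\ge1:\|P^n(x,\cdot)-\pi\|\le\varepsilon\},$$

where $\|\cdot\|$ is the total variation distance, taken as a supremum over events.

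For tails $\exp(-|x|^\beta)$ with $\beta>2$, Stramer and Tweedie obtain uniform ergodicity from a normal candidate. They show that their scheme can fail when $\beta\le2$, and they repair it with $t$ noise and a truncated scale. For polynomial tails $|x|^{-\eta}$ they need $\eta>3$. This leaves open whether the restrictions come from their particular $\mu$ and $A$ or from the form (1) itself.

The negative results that we know of concern narrower classes of candidates.

- Mengersen and Tweedie (1996) prove that the independence sampler is uniformly ergodic exactly when $\pi/g$ is essentially bounded, and that the random walk algorithm on the line never is.
- Roberts and Rosenthal (2008) and Livingstone (2021) relate geometric ergodicity to the growth of the variance, for normal candidates centred at $x$.
- Kamatani and Song (2021) give a necessary tail condition for uniform ergodicity of candidates that are reversible for a reference measure. Yang *et al.* (2024) give a necessary and sufficient one for the stereographic sampler.
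- Brown and Jones (2024) come closest in generality. They treat normal and $t$ candidates with an arbitrary mean and a fixed scale, using the probability of rejection at the starting point.

Rejection probabilities alone cannot settle the question once the scale is free. Theorem 6.2 exhibits a chain whose rejection probability tends to zero in the tails, for a target on which no normal candidate is uniformly ergodic.

We therefore follow the whole path back from the tails. This gives inequalities valid for all $\pi$, $\mu$ and $A$ (Section 3). They show that $t$ candidates never enlarge the class of targets covered by the independence sampler (Section 4). They also give necessary conditions for normal candidates (Section 5) and sharp burn-in times for two standard classes of tails (Section 6). In Section 7 we construct normal candidates that attain the bound on $m$ in (3), for a class of targets with one light direction. Many of these targets are beyond the reach of every normal independence sampler.

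Throughout, the dimension is fixed, $\langle x\rangle=1+|x|$, and $c,C$ are positive constants that may change from line to line. We write $f\approx h$ if $ch-C\le f\le Ch+C$ everywhere.

## 2. The Effect of One Extra Coordinate: An Example

Consider the target $\pi(x)\propto\exp(-\sqrt{1+x^2})$, which Stramer and Tweedie use to illustrate the failure of their normal candidate. By Theorem 5.1, no normal candidate is uniformly ergodic for this target. By Theorem 6.2, the best burn-in that one can achieve is asymptotically $2\log_2\log|x|$.

Now append an independent standard normal variable, giving

$$\pi(x_1,x_2)\propto\exp\big(-\sqrt{1+x_1^2}-x_2^2/2\big).$$

The heavy tail is unchanged, and every normal independence sampler still fails. Yet by Theorem 7.1 there is a normal candidate, with zero mean and continuous covariance, for which (3) holds with $m=3$. No normal candidate achieves $m=2$.

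Informally, the reason is as follows. A move is likely to be accepted only if the fall in $U$ pays for the noise needed to reverse it. Starting at $(u,0)$, the chain can afford a few reverse noises of order $\sqrt u$, and it makes three moves.

1. It moves to a point at distance about $\sqrt u$ from the origin, whose own candidate has spread about $\sqrt u$.
2. It moves to another point at a comparable distance, whose own candidate has bounded spread.
3. It moves to the centre.

Each reversal costs a small multiple of $u$. On the line, $U$ has already fallen to about $\sqrt u$ after the first move, so the later moves cannot be paid for. Along the second axis, $U$ is still of order $u$ at distance $\sqrt u$, and the fall can be shared among all three moves.

## 3. Linking the Speed of Return to the Tails of the Target

With $\|A\|$ denoting the operator norm, define

$$H(x)=U(x)+\log|\det A(x)|,\qquad s(x)=1+|\mu(x)|+\|A(x)\|.$$

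We write the ratio in (2) in terms of the forward and reverse noises, as in Green (1995). The following lemma records the constraints that this places on a likely path.

**LEMMA 3.1.** *There is a constant $C_0$, depending only on $d$ and $g$, with the following property. If $P^n(x,B)\ge\delta>0$, then for some $0\le N\le n$ there are points $x_0=x,x_1,\dots,x_N$ with $x_N\in B$, vectors $z_i$, and numbers $e_i\ge0$ with $\sum e_i\le2C_0n/\delta$, such that for $1\le i\le N$*

$$\psi(z_i)\le H(x_{i-1})-H(x_i)+e_i, \tag{4}$$

$$\log\langle x_{i-1}\rangle\le\log s(x_i)+\log\langle z_i\rangle, \tag{5}$$

$$\log s(x_{i-1})\le\log\langle x_i\rangle+e_i. \tag{6}$$

**Proof:** Realize a step from a state $w$ by drawing $Z$ and an independent standard exponential variable $E$. Put $Y=\mu(w)+A(w)Z$, and accept when $E\ge-\log\alpha(w,Y)$. Give the step the nonnegative cost

$$e=\psi(Z)+E+\log\langle Z\rangle+\log\big(1+\|A(w)\|/|Y|\big).$$

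Choose a unit vector $v$ with $|A(w)^{\mathsf T}v|=\|A(w)\|$. By spherical symmetry, $v\cdot Y/\|A(w)\|$ is distributed as a translate of one coordinate of $Z$, and this coordinate has a bounded density. Hence $\Pr(|Y|\le t\|A(w)\|)\le Ct$ for all $t>0$, where $C$ depends only on $g$. It follows that $\mathsf E[e]\le C_0$, whatever $w$, $\mu$ and $A$ are.

Let $z=A(Y)^{-1}(w-\mu(Y))$ be the noise that reverses the step. The logarithm of the ratio in (2) is $H(w)+\psi(Z)-H(Y)-\psi(z)$, so acceptance implies

$$\psi(z)\le H(w)-H(Y)+e.$$

Since $w=\mu(Y)+A(Y)z$, we have $\langle w\rangle\le s(Y)\langle z\rangle$. Since $|\mu(w)|\le|Y|+\|A(w)\||Z|$, we also have

$$s(w)\le\langle Y\rangle+\|A(w)\|\langle Z\rangle\le\langle Y\rangle\langle Z\rangle\big(1+\|A(w)\|/|Y|\big).$$

Thus every accepted step satisfies (4)–(6).

By Markov's inequality, the total cost of $n$ steps exceeds $2C_0n/\delta$ with probability at most $\delta/2$. Some realization therefore ends in $B$ without exceeding this cost. Deleting its rejected steps gives the result. ■

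The sets

$$G_R=\{y:\ \log\langle y\rangle\le R,\ \log s(y)\le R,\ H(y)\ge-R\}$$

increase to $\mathbb R^d$ as $R\to\infty$. They serve as the centre of the space, and let us avoid any continuity assumption.

**THEOREM 3.2.** *Suppose $P^n(x,G_R)\ge\delta>0$ with $n\ge1$, and put $k=\lceil n/2\rceil$. The following hold, with constants depending only on $d,\nu,R,\delta$.*

*(i) For a $t_\nu$ candidate, and for a normal candidate with any fixed $\nu>0$,*

$$U(x)\ge(\nu+d)\log\langle x\rangle-Cn. \tag{7}$$

*(ii) For a normal candidate,*

$$U(x)\ge ck\langle x\rangle^{2/k}-Ck. \tag{8}$$

*(iii) For a normal candidate, there are points $y_0=x,y_1,\dots,y_k=0$ such that*

$$\langle y_j\rangle^2\le e^{Cn}\big(1+U^+(y_j)\big)\langle y_{j+1}\rangle^2,\qquad0\le j<k. \tag{9}$$

**Proof:** Take the path given by Lemma 3.1 with $B=G_R$, and fix $0\le i\le N$. All sums below are over $i<j\le N$. Applying (5) and (6) alternately until we reach $x_N\in G_R$ gives

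$$\log\langle x_i\rangle\le\sum_{j-i\text{ odd}}\log\langle z_j\rangle+Cn,\qquad\log s(x_i)\le\sum_{j-i\text{ even}}\log\langle z_j\rangle+Cn. \tag{10}$$

Now sum (4), and use $H(x_N)\ge-R$ and $|\det A|\le s^d$. With the second part of (10), this gives

$$\sum_j\psi(z_j)\le U(x_i)+d\sum_{j-i\text{ even}}\log\langle z_j\rangle+Cn.$$

For both kinds of noise, $\psi(z)-d\log\langle z\rangle$ is bounded below. The even terms on the left therefore absorb the sum on the right, and

$$\sum_{j-i\text{ odd}}\psi(z_j)\le U(x_i)+Cn. \tag{11}$$

(i) Take $i=0$ in (10) and (11), and use $\psi(z)\ge(\nu+d)\log\langle z\rangle-C$.

(ii) Here $\psi(z)\ge\langle z\rangle^2/4-1/2$. There are at most $k$ odd indices $j$, and we add zero vectors if necessary to have exactly $k$. The inequality of arithmetic and geometric means, followed by (10), gives

$$\sum_{j\text{ odd}}\psi(z_j)\ge\frac k4\Big(\prod_{j\text{ odd}}\langle z_j\rangle\Big)^{2/k}-\frac k2\ge\frac k4e^{-2Cn/k}\langle x\rangle^{2/k}-\frac k2.$$

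Since $n\le2k$, (8) follows from (11).

(iii) For $j\ge1$, put $y_j=x_{2j}$ if $2j<N$ and $y_j=0$ otherwise. If $2j\ge N$, then either $y_j=0$ or $y_j=x\in G_R$, so (9) is immediate.

Suppose $2j<N$. By (11) with $i=2j$,

$$\langle z_{2j+1}\rangle^2\le4U^+(y_j)+Cn.$$

By (6) and the fact that $x_N\in G_R$, we have $s(x_{2j+1})\le e^{Cn}\langle y_{j+1}\rangle$. Substituting both bounds into (5) gives (9). ■

We use this theorem in two ways.

- If (3) holds, choose $R$ with $\rho(G_R)\ge1/2$. The theorem then applies to every $x$, with $n=m$.
- Given $\varepsilon$, choose $R$ with $\pi(G_R)\ge(1+\varepsilon)/2$. The theorem then applies with $\delta=(1-\varepsilon)/2$ and $n=\tau_\varepsilon(x)$, whenever this is finite.

In neither case do the constants depend on $x$.

The proofs used only that the acceptance probability is at most (2). All our lower bounds therefore hold for Barker's rule as well, and for any other acceptance rule satisfying detailed balance pointwise.

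## 4. Uniform Convergence with *t* Candidates

For $t$ noise we obtain a complete answer, with no regularity condition on the target.

**THEOREM 4.1.** *For every positive density $\pi$ on $\mathbb R^d$ and every $\nu>0$, the following are equivalent:*

*(i) some $t_\nu$ candidate gives a uniformly ergodic chain;*

*(ii) $\sup_x\pi(x)\langle x\rangle^{\nu+d}<\infty$;*

*(iii) the $t_\nu$ independence sampler, with $\mu\equiv0$ and $A\equiv I$, is uniformly ergodic.*

*Moreover, for every $t_\nu$ or normal candidate and every $\varepsilon\in(0,1)$, there is $c>0$ such that*

$$\tau_\varepsilon(x)\ge c\log\big(\pi(x)\langle x\rangle^{\nu+d}\big),\qquad x\in\mathbb R^d. \tag{12}$$

**Proof:** Inequality (7) with $n=m$ shows that (i) implies (ii), and with $n=\tau_\varepsilon(x)$ it gives (12).

That (ii) implies (iii) is known (Tierney (1994), Mengersen and Tweedie (1996)). Indeed, if $\pi\le Cg$, then

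$$p(x,y)=\min\{g(y),\ \pi(y)g(x)/\pi(x)\}\ge\pi(y)/C, \tag{13}$$

so (3) holds with $m=1$. Finally, (iii) is a special case of (i). ■

Self-targeting may improve the numerical rate of a $t$ sampler, but it cannot make uniform convergence available for any new target.

## 5. Uniform Convergence with Normal Candidates

In (7), the cost of covering a given distance does not fall when the journey is split into several stages. In (8) it does, because several moderate normal deviates are cheaper than their product. The necessary condition for normal noise therefore depends on the number of steps.

**THEOREM 5.1.** *Let $\pi$ be a positive density on $\mathbb R^d$.*

*(i) If some normal candidate satisfies Doeblin's condition in $m$ steps, and $k=\lceil m/2\rceil$, then*

$$\pi(x)\le C\exp(-c|x|^{2/k}),\qquad x\in\mathbb R^d. \tag{14}$$

*(ii) If $U^+(x)=o(|x|^2)$ as $|x|\to\infty$, then no normal candidate gives a uniformly ergodic chain.*

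**Proof:** Part (i) is (8) with $n=m$.

For (ii), suppose (3) holds, and apply (9) with $n=m$ to an arbitrary $x$. By hypothesis, the set $\{y:\langle y\rangle^2\le L(1+U^+(y))\}$ is bounded for every $L$. Hence (9) turns a bound on $y_{j+1}$ into a bound on $y_j$. Starting from $y_k=0$, we obtain after $k$ steps a bound on $y_0=x$ that does not depend on $x$. This is a contradiction. ■

## 6. Optimal Burn-in When Convergence Is Not Uniform

We now find how slowly the burn-in can grow, for the two classes of tails considered by Stramer and Tweedie. The upper bounds use a standard consequence of the drift condition.

**LEMMA 6.1.** *Suppose that $q$ is positive and continuous, that $V\ge1$, and that $U$, $V$ and $PV$ are bounded on bounded sets. If $\limsup_{|x|\to\infty}PV(x)/V(x)<\lambda<1$, then*

$$\tau_\varepsilon(x)\le\frac{\log V(x)}{\log(1/\lambda)}+C.$$

**Proof:** The density $p$ is bounded away from zero on bounded sets. The chain is therefore irreducible and aperiodic, and balls are small. For some ball $B$ and some $b<\infty$ we have $PV\le\lambda V+b\mathbb 1_B$. By Theorem 16.0.1 of Meyn and Tweedie (1993), there is then $\lambda_0<1$ with $\|P^j(y,\cdot)-\pi\|\le CV(y)\lambda_0^j$ for all $y$ and $j$. Since $P^nV\le\lambda^nV+b/(1-\lambda)$,

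$$\|P^{n+j}(x,\cdot)-\pi\|\le C\lambda_0^j\big(\lambda^nV(x)+1\big).$$

Take $n=\lceil\log V(x)/\log(1/\lambda)\rceil$, and let $j$ be a large constant. ■

**THEOREM 6.2.** *Suppose $U(x)\approx|x|^\beta$ with $0<\beta<2$, and let $0<\varepsilon<1$. Every normal candidate satisfies*

$$\liminf_{|x|\to\infty}\frac{\tau_\varepsilon(x)}{\log\log|x|}\ge\frac{2}{\log(2/(2-\beta))}. \tag{15}$$

*The limit exists and equals the right side for the candidate $N(0,\sigma(x)^2I)$, where*

$$\sigma(x)=\langle x\rangle^\theta(1+\log\langle x\rangle),\qquad\theta=\sqrt{1-\beta/2}.$$

**Proof:** The right side of (15) is $1/\log(1/\theta)$. Apply (9) with $n=\tau_\varepsilon(x)$, which we may assume is finite. Since $1+U^+(y)\le C\langle y\rangle^\beta$, we obtain

$$\theta^2\log\langle y_j\rangle\le\log\langle y_{j+1}\rangle+Cn.$$

Iterating from $y_k=0$ and using $2k\le n+1$ gives $\log\langle x\rangle\le Cn\theta^{-n}$. This proves (15).

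For the stated candidate, fix $z\ne0$, put $y=\sigma(x)z$, and let $|x|\to\infty$. The logarithm of the ratio in (2) is

$$U(x)-U(y)+d\log\frac{\sigma(x)}{\sigma(y)}+\frac{|z|^2}2-\frac{|x|^2}{2\sigma(y)^2}.$$

Since $|y|=o(|x|)$, we have $U(y)=o(|x|^\beta)$, and eventually $\sigma(y)\le\sigma(x)$. Also $\sigma(y)/|x|^{\theta^2}\to\infty$ and $2-2\theta^2=\beta$, so the last term is $o(|x|^\beta)$. The term $U(x)$ dominates, and $\alpha(x,y)\to1$.

Let $V(x)=1+\log\langle x\rangle$. Then $V(y)/V(x)\to\theta$ and $V(y)/V(x)\le2+\log\langle z\rangle$. Dominated convergence gives $PV(x)/V(x)\to\theta$. Apply Lemma 6.1 and let $\lambda\downarrow\theta$. ■

For polynomial tails the optimal order is $\log|x|$. The new part of the next result is the lower bound. The upper bound uses the familiar fact that a scale proportional to $|x|$ gives geometric ergodicity, as in Livingstone (2021) for $d=1$ and in Kamatani (2017) for a related kernel.

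**THEOREM 6.3.** *Suppose $U$ is bounded on bounded sets and $\pi(x)|x|^{d+r}$ has a finite positive limit as $|x|\to\infty$, where $r>0$. Let the noise be normal, or $t_\nu$ with $\nu>r$, and let $0<\varepsilon<1$. Then every candidate has $\liminf_{|x|\to\infty}\tau_\varepsilon(x)/\log|x|>0$, and the candidate $Y=\langle x\rangle Z$ has $\tau_\varepsilon(x)=O(\log|x|)$.*

**Proof:** The lower bound follows from (12), where we take $\nu=r+1$ in the normal case.

For the upper bound, fix $z\ne0$ and put $y=\langle x\rangle z$ and $z^*=z/|z|^2$. As $|x|\to\infty$,

$$g(z)\alpha(x,y)\to h(z):=\min\{g(z),\ |z|^{-2d-r}g(z^*)\}.$$

Let $V(x)=\langle x\rangle^{r/2}$. Then $V(y)/V(x)\le\langle z\rangle^{r/2}$, which is integrable against $g$. The map $z\mapsto z^*$ has Jacobian $|z|^{-2d}$, and $h(z^*)|z|^{-2d}=|z|^rh(z)$. Applying this change of variable inside the unit ball, we find

$$\frac{PV(x)}{V(x)}-1\to\int(|z|^{r/2}-1)h(z)\,dz=-\int_{|z|>1}(|z|^{r/2}-1)^2h(z)\,dz<0.$$

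Lemma 6.1 completes the proof. ■

## 7. Multi-Dimensional Targets with One Light Direction

Theorem 5.1(ii) needs the target to be heavier than normal in every direction. We now show that, under a shape condition, one light direction makes (14) sufficient as well as necessary. Let $d\ge2$, and write $x=(\bar x,x_d)$ with $\bar x\in\mathbb R^{d-1}$.

**Condition A:** There are $\gamma\ge2$, $\omega>0$ and a convex function $W:\mathbb R^{d-1}\to[0,\infty)$ with $W(0)=0$ such that

$$U(x)\approx W(\bar x)^\omega+|x_d|^\gamma.$$

Since $\pi$ is integrable, the convex set $\{W\le1\}$ has finite volume. It also has nonempty interior, so it is bounded, and $W(\bar x)\ge c|\bar x|-C$. Thus Condition A implies (14) for every integer $k\ge2/\omega$.

**THEOREM 7.1.** *Assume Condition A, let $m\ge1$, and put $k=\lceil m/2\rceil$. Some normal candidate satisfies Doeblin's condition in $m$ steps if and only if (14) holds. In that case the candidate can be chosen with zero mean and continuous covariance. In particular, some normal candidate gives a uniformly ergodic chain.*

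We first fit a normal density to a convex body.

**LEMMA 7.2.** *Let $K$ be a convex body containing $0$, with volume $|K|$. Let $\Sigma_K=\mathsf E[XX^{\mathsf T}]$ for $X$ uniform on $K$. For $L,M>0$, the density of $N(0,M^2\Sigma_K)$ at every point of $LK$ is at least*

$$c\,M^{-d}|K|^{-1}\exp(-CL^2/M^2),$$

*where $c$ and $C$ depend only on $d$.*

**Proof:** The statement is invariant under invertible linear maps. By the theorem of John (1948), we may therefore assume that $v+B\subset K\subset v+dB$ for some $v$, where $B$ is the unit ball. Since $0\in K$, we have $K\subset2dB$. The volume $|K|$ and the eigenvalues of $\Sigma_K$ now lie between positive constants depending only on $d$, and the bound follows. ■

**Proof of Theorem 7.1:** Necessity is Theorem 5.1(i). If (14) holds with $k=1$, then (13) applies to a sufficiently wide normal independence sampler. So assume (14) with $k\ge2$. Since (3) for $m$ implies (3) for $m+1$, it is enough to treat $m=2k-1$.

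*Step 1: a family of convex bodies.* Define

$$F(x)=\max\{1,\ W(\bar x)^\omega,\ |\bar x|^{2/k},\ |x_d|^\gamma\}.$$

By Condition A and (14), there are constants $0<b_0\le b_1$ such that

$$b_0F-b_1\le U\le b_1F. \tag{16}$$

For $u\ge1$ and $1\le a\le k$, let

$$K(u,a)=\{x:\ W(\bar x)^\omega\le u,\ |\bar x|\le u^{a/2},\ |x_d|^\gamma\le u\}.$$

These convex bodies increase with $u$ and with $a$. The body $K_0=K(1,a)$ does not depend on $a$, and it contains a ball about the origin. Put $\kappa=\max\{1/\omega,k/2\}$. Since $W(t\bar x)\le tW(\bar x)$ for $0\le t\le1$, we have

$$K(Lu,a)\subset L^\kappa K(u,a)\quad(L\ge1),\qquad K(u,a+1)\subset\sqrt u\,K(u,a)\quad(a\le k-1). \tag{17}$$

*Step 2: the candidate.* Choose a continuous function $f:[1,\infty)\to[0,k-1]$ that equals $n\bmod k$ on $[4^n,2\cdot4^n]$ for each $n\ge0$. Define

$$\chi(x)=\min\{1,(|\bar x|^2/F(x)-1)^+\},\qquad a(x)=\max\{f(F(x)),\chi(x)\},$$

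$$K[x]=K\big(F(x)^{a(x)\wedge1},\ a(x)\vee1\big).$$

The candidate from $x$ is $N(0,M^2\Sigma_{K[x]})$, where $M\ge1$ is chosen in Step 4. Its covariance is continuous, because $F$ and $a$ are continuous and $\Sigma_{K(u,a)}$ is continuous in $(u,a)$.

Since $\gamma\ge2$, we have $x_d^2\le F(x)$. Hence

$$|x|^2\le3F(x)\qquad\text{if }a(x)<1\text{ or }|\bar x|^2\le F(x). \tag{18}$$

For $1\le\ell\le2k-1$, put

$$D_\ell=\{x:\ |\bar x|^2\le F(x)^{\lceil\ell/2\rceil},\ a(x)\le\lfloor\ell/2\rfloor\},$$

and put $D_0=K_0$. On $K_0$ we have $F=1$ and $a=0$, so

$$D_0\subset D_1\subset\dots\subset D_{2k-1}=\mathbb R^d.$$

We show that the chain moves down this list with probability bounded away from zero at each step.

*Step 3: landing sets.* Let $\epsilon_0=b_0/(8b_1)$ and $u_0=4^k/\epsilon_0$. We claim that for each $\ell\ge1$ and $x\in D_\ell$ there is a set $T\subset K[x]\cap D_{\ell-1}$, equal to $K_0$ when $\ell=1$, such that for all $y\in T$

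$$|T|\ge c\,|K[x]|,\qquad F(y)\le\max\{1,2\epsilon_0F(x)\},\qquad x\in C\sqrt{F(x)}\,K[y]. \tag{19}$$

Here $c$ and $C$ do not depend on $x$, $y$ or $M$.

Write $a=a(x)$, $a'=a\vee1$ and $u=F(x)^{a\wedge1}$, so that $K[x]=K(u,a')$. Every $K[y]$ contains $K_0$, so the last assertion in (19) holds whenever $|x|^2\le CF(x)$.

Suppose first that $u\le u_0$. This covers all of $D_1$, where $u=1$. Take $T=K_0$. The volume bound follows from (17), and $F=1$ on $T$. If $a<1$, then (18) applies. If $a\ge1$, then $F(x)=u\le u_0$, so $x$ lies in the bounded set $K(u_0,k)$. In both cases $|x|^2\le CF(x)$, and (19) holds.

Now suppose that $u>u_0$, so that $\ell\ge2$. Put $i=\lceil\ell/2\rceil$ and $j=\lfloor\ell/2\rfloor$, and note that $a'\le j$. The interval $(u/u_0,\epsilon_0u]$ contains $k$ consecutive powers of $4$, all greater than $1$. Choose $v=4^n$ among them with $n\equiv i-1\pmod k$, and take

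$$T=\{y:\ W(\bar y)^\omega\le v,\ |\bar y|\le v^{a'/2},\ v\le|y_d|^\gamma\le2v\}.$$

Then $T\subset K(2v,a')\subset K[x]$. By (17),

$$|T|=(2^{1/\gamma}-1)|K(v,a')|\ge(2^{1/\gamma}-1)u_0^{-\kappa d}\,|K[x]|.$$

For $y\in T$ we have $F(y)=|y_d|^\gamma\in[v,2v]$, which gives the second assertion in (19). It also gives $f(F(y))=i-1$ and $|\bar y|^2\le F(y)^j$.

If $i\ge2$, then $a(y)=i-1$ because $\chi\le1$. If $i=1$, then $j=1$ and $\chi(y)=0$, so again $a(y)=i-1$. Since $\lceil(\ell-1)/2\rceil=j$ and $\lfloor(\ell-1)/2\rfloor=i-1$, we conclude that $T\subset D_{\ell-1}$.

If $a<1$ or $i=1$, the last assertion in (19) follows from (18). Otherwise $u=F(x)$ and $K[y]=K(F(y),i-1)$, and (17) gives

$$x\in K(u,i)\subset\sqrt u\,K(u,i-1)\subset\sqrt u\,u_0^\kappa K(v,i-1)\subset u_0^\kappa\sqrt{F(x)}\,K[y].$$

This proves the claim.

*Step 4: acceptance.* By Lemma 7.2 and (19), we can fix $M$ so large that, for all $x$ and all $y$ in its landing set $T$,

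$$q(y,x)\ge c\,|K[y]|^{-1}\exp(-b_0F(x)/4).$$

From here on the constants may depend on $M$. By (16) and (19),

$$U(x)-U(y)\ge\tfrac34b_0F(x)-2b_1.$$

Also $F(y)\le F(x)$, so (17) gives $|K[y]|\le F(x)^{\kappa d}|K_0|$. Therefore

$$\frac{\pi(y)}{\pi(x)}q(y,x)\ge cF(x)^{-\kappa d}e^{b_0F(x)/2}\ge c.$$

Since $T\subset K[x]$, Lemma 7.2 also gives $q(x,y)\ge c/|K[x]|$. As $|K[x]|\ge|K_0|$, these two bounds yield

$$p(x,y)=\min\Big\{q(x,y),\frac{\pi(y)}{\pi(x)}q(y,x)\Big\}\ge\frac c{|K[x]|},\qquad y\in T.$$

By (19), $P(x,D_{\ell-1})\ge c$ for all $x\in D_\ell$. For $x\in D_1$ we have $K[x]=T=K_0$, so $p(x,\cdot)\ge c$ on $K_0$. Hence (3) holds with $m=2k-1$ and $\rho$ uniform on $K_0$. ■

The last coordinate acts somewhat like the scale variable in the usual representation of a $t$ law as a normal mixture. Here, however, it may be independent of the other coordinates under $\pi$, and all coordinates are updated by a single normal candidate. The result is qualitative: we make no claim that the constant $\delta$ in (3) is of practical size.

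## 8. Examples with Exponential and Polynomial Tails

Table 1 collects the best burn-in achievable with each kind of noise. The bounded entries in the first row and the last column come from (13).

*Table 1.* Least possible burn-in as $|x|\to\infty$, over all $\mu$ and $A$.

| Target | Normal candidates | $t_\nu$ candidates |
|---|---|---|
| $U\approx\lvert x\rvert^\beta$, $\beta\ge2$ | bounded | bounded |
| $U\approx\lvert x\rvert^\beta$, $0<\beta<2$ | $\sim\dfrac{2\log\log\lvert x\rvert}{\log(2/(2-\beta))}$ (Theorem 6.2) | bounded |
| The same, with a normal coordinate appended | bounded (Theorem 7.1) | bounded |
| $\pi\sim c\lvert x\rvert^{-d-r}$, $U$ locally bounded | order $\log\lvert x\rvert$ (Theorem 6.3) | bounded if $\nu\le r$; order $\log\lvert x\rvert$ if $\nu>r$ |

**Example 1: Products with different tails.** Let $\pi(x)\propto\exp(-\sum_i|x_i|^{\beta_i})$ with $0<\beta_1\le\dots\le\beta_d$. If $\beta_d<2$, then Theorem 5.1(ii) rules out every normal candidate.

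If $\beta_d\ge2$ and $d\ge2$, then Condition A holds with

$$\gamma=\beta_d,\qquad\omega=\beta_1,\qquad W(\bar x)=\sum_{i<d}|x_i|^{\beta_i/\beta_1}.$$

The bound (14) holds exactly when $k\ge2/\beta_1$. The least $m$ in (3), over all normal candidates, is therefore

$$2\lceil2/\beta_1\rceil-1.$$

When $d=1$ and $\beta_1\ge2$, the same formula follows from (13). Thus the lightest tail decides whether uniform convergence is possible, and the heaviest decides the number of steps.

**Example 2: Log-concave targets.** Let $e^{-U_0}$ be any positive log-concave density, translated so that the origin is a mode, and append an independent standard normal coordinate. Condition A holds with $W=U_0-U_0(0)$, $\omega=1$ and $\gamma=2$. Some normal candidate therefore satisfies (3) with $m=3$. Fewer steps are possible if and only if $U_0(\bar x)\ge c|\bar x|^2-C$.

**Example 3: Polynomial tails on the line.** Suppose $\pi(x)|x|^\eta$ has a finite positive limit. By Theorem 5.1(i), no normal candidate is uniformly ergodic, even after any finite number of independent coordinates with positive densities are appended.

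By Theorem 4.1, a $t_\nu$ candidate can be uniformly ergodic only if $\nu+1\le\eta$. Stramer and Tweedie take $\nu>2$ so that the variance is finite, and within that family their restriction $\eta>3$ cannot be removed by any choice of location and scale. The inequality printed in their Section 5, $\nu-1<\eta$ in our notation, is not sufficient for uniform ergodicity. It appears to be a misprint, since the restriction $\eta>3$ that they deduce from it corresponds to $\nu+1<\eta$.

For normal candidates and targets outside Condition A, Theorem 5.1 gives only necessary conditions. A criterion for arbitrary targets, like the one in Theorem 4.1, remains open.

## References

A. Brown and G. L. Jones, "Lower bounds on the rate of convergence for accept-reject-based Markov chains in Wasserstein and total variation distances," arXiv:2212.05955, 2024.

P. J. Green, "Reversible jump Markov chain Monte Carlo computation and Bayesian model determination," *Biometrika* vol. 82 pp. 711–732, 1995.

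F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant on his 60th Birthday*, Interscience: New York, pp. 187–204, 1948.

K. Kamatani, "Ergodicity of Markov chain Monte Carlo with reversible proposal," *J. Appl. Probab.* vol. 54 pp. 638–654, 2017.

K. Kamatani and X. Song, "Haar-Weave-Metropolis kernel," arXiv:2111.06148, 2021.

S. Livingstone, "Geometric ergodicity of the random walk Metropolis with position-dependent proposal covariance," *Mathematics* vol. 9, article 341, 2021.

K. L. Mengersen and R. L. Tweedie, "Rates of convergence of the Hastings and Metropolis algorithms," *Ann. Statist.* vol. 24 pp. 101–121, 1996.

S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, Springer-Verlag: London, 1993.

G. O. Roberts and J. S. Rosenthal, "Variance bounding Markov chains," *Ann. Appl. Probab.* vol. 18 pp. 1201–1214, 2008.

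O. Stramer and R. L. Tweedie, "Langevin-type models II: Self-targeting candidates for MCMC algorithms," *Methodology and Computing in Applied Probability* vol. 1 pp. 307–328, 1999.

L. Tierney, "Markov chains for exploring posterior distributions (with discussion)," *Ann. Statist.* vol. 22 pp. 1701–1762, 1994.

J. Yang, K. Łatuszyński, and G. O. Roberts, "Stereographic Markov chain Monte Carlo," *Ann. Statist.* vol. 52, 2024; arXiv:2205.12112.
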